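\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\bS{\mathbb{S}}
\def\supp{{\sf supp}}
\def\ord{{\sf ord}}
\def\st{{\sf st}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Order on the Coarsest Lattice]{The Order of a Discrete System on Its Coarsest Lattice Is Uncomputable in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of linear partial difference equations on $\Z^n$ has a coarsest lattice of definition, and Pal and Shankar have proposed passing to this lattice as a method of order reduction. We call the least order of the system, over all bases of that lattice, its reduced order. For each fixed $n\geqslant 3$, and for systems with rational coefficients and an unrestricted number of unknown functions, we show that the reduced order can be neither computed nor approximated. However large $K$ is, no algorithm distinguishes systems of reduced order 1 from systems for which every set of defining equations includes one that involves more than $K$ lattice points. For scalar systems, exact computation is impossible when $n\geqslant 5$. On the other hand, the reduced order of a controllable system is computable in every dimension. The general case $n=2$ is left open.
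\end{abstract}

\maketitle

\section{introduction}

This paper is about the limits of order reduction for an $n$-D system, that is, for the space of solutions of a system of linear partial difference equations with constant coefficients on $\Z^n$. Pal and Shankar \cite{ps} prove that among the sublattices on which the laws of such a system can be written, there is a coarsest one. They argue that the complexity of the system should be measured on this sublattice, and they leave the computational consequences for later study. We show that the coarsest lattice can always be computed, but that in three or more dimensions the least order of the system on it cannot be computed, or even estimated.

An example explains what has to be computed. The law $1+\sigma_1^2\sigma_2^2+\sigma_1\sigma_2^{-3}$ on $\Z^2$, where $\sigma_i$ is the $i$-th shift, has order 7 once its denominator is cleared. Its coarsest lattice is generated by $(2,2)$ and $(1,-3)$. In terms of the shifts $\tau_1,\tau_2$ along these vectors, the law is $1+\tau_1+\tau_2$, of order 1. In another basis of the same lattice it has order 3. A lattice of rank at least 2 has infinitely many bases and no preferred one, so we minimise over all of them, and call the result the {\it reduced order}. As in \cite{ps}, the attributes of the system, namely its unknown functions, are kept fixed, and no latent variables are introduced.

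Our main result is as follows. Fix $n\geqslant 3$. Given a Diophantine equation and a number $K$, we construct a finite dimensional $n$-D system with rational coefficients, whose number of attributes depends on these data. If the equation is solvable, the system has reduced order 1. If it is not, then every set of laws defining the system includes a law that relates more than $K$ points of the lattice. The second alternative does not refer to a basis. The result therefore does not depend on whether order means total degree, degree in each shift, or the number of points in a stencil. We also show that the reduced order of a scalar system is uncomputable for $n\geqslant 5$, and that the least size of a stencil is uncomputable already for $n=2$. All these systems are autonomous. For controllable systems we give an algorithm for the reduced order, valid in every dimension.

The closest earlier results that we know concern a single equation with few terms. Jensen, Kahle and Katth\"an \cite{jkk} give an algorithm that decides whether a polynomial ideal contains a binomial. Boege, Hofer and Kahle \cite{bhk} prove that the question for trinomials is undecidable, and \cite{kt} extends this to every larger number of terms. Dong \cite{dong} proves that linear equations whose unknowns are constrained to be monomials are undecidable in modules over the Laurent ring in one variable. The idea of turning a Diophantine equation into a linear condition on monomials is present in \cite{dong,bhk}, and we use it too. Our problem makes three further demands. The short laws must generate {\it all} the laws of the system. They must be supported on the origin and one basis of $\Z^3$, which leaves room for very few unknowns. Finally, when the equation has no solution, generation must fail for all laws with at most $K$ points, wherever those points lie. We meet the first and third demands by a layered periodic construction, and the second by adapting classical devices of Jones and Matiyasevich \cite{j,jm}.

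Section 2 defines the reduced order. In Section 3 we construct a module that tests whether a small set contains a solution of a given equation, and in Section 4 we build a system from it. Section 5 writes an arbitrary Diophantine equation as a condition on three vectors of a basis. The uncomputability theorems are proved in Section 6, and controllable systems are treated in Section 7.

\section{order on the coarsest lattice}

Let $A=\C[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$, and let $\N=\{0,1,2,\ldots\}$. A law in $k$ attributes is an element $p=\sum_x\sigma^xp_x$ of $A^k$, where $x\in\Z^n$ and $p_x\in\C^k$. Its support is $\supp(p)=\{x~|~p_x\neq0\}$. A submodule $P\subset A^k$ defines the system of all functions $\Z^n\to\C^k$ that satisfy its laws. This system is the vector space dual of $A^k/P$, and it determines $P$ \cite[Remarks 2.1, 2.2]{ps}. We therefore also speak of the system $P$. Whenever a system is the input or output of an algorithm, it is given by finitely many generators with rational coefficients. We use freely the Gr\"obner basis algorithms for membership in a submodule, and for finding the laws of a submodule that are supported in a given finite set.

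For a sublattice $\bS\subset\Z^n$, let $A_S$ be the subalgebra spanned by the $\sigma^x$ with $x\in\bS$. We say that $P$ is {\it extended from} $\bS$ if it is generated by laws in $A_S^k$. We need two results of Pal and Shankar.

\medskip
\noindent (PS1) \cite[Corollary 6.2, Theorem 6.1]{ps} Among the sublattices from which $P$ is extended, there is one that is contained in all the others. It is the coarsest lattice $\bS(P)$.

\smallskip
\noindent (PS2) \cite[Theorem 5.1]{ps} If $\bS$ has full rank, then $P$ is extended from $\bS$ if and only if it is invariant under every automorphism of $A$ that fixes $A_S$ pointwise.
\medskip

For a basis $b=(b_1,\ldots,b_r)$ of a sublattice, put
\[
\Delta_b=\{0,b_1,\ldots,b_r\},\qquad d\Delta_b=\Big\{\sum t_ib_i~\Big|~t_i\in\N,\ \sum t_i\leqslant d\Big\}.
\]

\begin{definition}
For a basis $b$ of $\bS(P)$, let $\ord_b(P)$ be the least $d$ such that $P$ is generated by laws supported in $d\Delta_b$. The reduced order $\ord^*(P)$ is the minimum of $\ord_b(P)$ over all such bases. The stencil number $\st(P)$ is the least cardinality of a set $W\subset\Z^n$ such that $P$ is generated by laws supported in $W$.
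\end{definition}

Thus $\ord_b(P)$ is the total degree, in the shifts $\sigma^{b_i}$, that is needed to write down the system on its coarsest lattice. The stencil number asks for a smallest {\it subset} that carries the laws, where (PS1) provides the smallest {\it subgroup}.

\medskip
\noindent{\bf Example 2.1.} The coarsest lattice of the law in the introduction is the lattice of \cite[Example 4.1]{ps}. The Smith form computed there gives the basis $(1,-3),(0,8)$, in which the law is $1+\tau_1^2\tau_2+\tau_1$. So this basis gives order 3, whereas the reduced order is 1.

\medskip
\noindent{\bf Example 2.2.} Let $P$ be the ideal $((\sigma_1-1)^3,(\sigma_1^N\sigma_2-1)^3)$. Its coarsest lattice is $\Z^2$, and it has order at most 3 in the basis $(1,0),(N,1)$. As $\dim A/P=9$, B\'ezout's theorem shows that $\ord^*(P)=3$. Reducing the second generator modulo the first gives generators of degree at most 5 in $\sigma_1,\sigma_2$, in which $N$ occurs only in the coefficients. Thus an optimal basis can be much longer than the supports of the given laws.

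\begin{lemma}
The lattice $\bS(P)$ is computable, and so is $\ord_b(P)$ for a given basis $b$ of it.
\end{lemma}

\pf Given $\bS$, cut each generator of $P$ into pieces according to the cosets of $\bS$. If $P$ is extended from $\bS$, then it is graded by $\Z^n/\bS$, and all the pieces lie in $P$. Conversely, if they lie in $P$, then suitable shifts of them lie in $A_S^k$ and generate $P$. Hence we can test any given $\bS$.

When $\bS=\bS(P)$, the differences of points in the support of a common piece generate a sublattice of $\bS(P)$ from which $P$ is extended. By (PS1) it equals $\bS(P)$. So $\bS(P)$ is generated by some of the finitely many differences of points in the supports of the generators, and we test all these candidates.

To find $\ord_b(P)$, compute the laws of $P$ supported in $d\Delta_b$, for $d=0,1,\ldots$, until they generate $P$. \epf

The only difficulty in computing $\ord^*(P)$ is therefore the choice of the basis.

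\section{a module that detects zeros}

By an {\it exponential polynomial} on $\Z^r$ we mean a finite sum of functions
\[
\chi(u)\,u^\alpha\,2^{\beta\cdot u},\qquad \alpha\in\N^r,\ \beta\in\Z^r,
\]
where $\chi$ is rational valued and periodic in each coordinate. When $\chi$ runs over the indicator functions of the residue classes to a fixed modulus, these functions are linearly independent. Hence linear algebra with exponential polynomials is effective.

In this section and the next we fix an integer $q\geqslant2$ and an exponential polynomial $\Psi(u_1,\ldots,u_m)$ on $(\Z^n)^m$, $m\geqslant1$. We assume that $\Psi$ is {\it invariant}, that is, $\Psi(u_1+x,\ldots,u_m+x)=\Psi(u_1,\ldots,u_m)$ for all $x\in\Z^n$. For a vector subspace $V$ of an $A$-module and a set $W\subset\Z^n$, we write
\[
V(W)=\sum_{x\in W}\sigma^xV .
\]

\begin{lemma}
One can compute a finite dimensional $A$-module $D$, a nonzero vector $z\in D$ fixed by all shifts, and a vector subspace $V\subset D$, all defined over $\Q$, such that for every finite $W\subset\Z^n$,

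\noindent (i) if $\Psi$ has a zero in $W^m$, then $z\in V(W)$;

\noindent (ii) if $|W|<q$ and $\Psi$ has no zero in $W^m$, then $z\notin V(W)$.
\end{lemma}

\pf Let $\Pi$ be the space of polynomials on $(\Z^n)^m$ of degree less than $q$ in each of the $nm$ coordinates. Let $\mathcal R$ be the complex span of the functions $\chi(u)u^\alpha2^{\beta\cdot u}$ on $\Z^n$, with a fixed period for $\chi$ and a fixed bound on all $\alpha_i$ and $|\beta_i|$. It is finite dimensional and shift invariant, and it contains the constants. Regard $\mathcal R^{\otimes m}$ as a space of functions on $(\Z^n)^m$, and choose the period and the bound so that it contains $\Pi\Psi$. Put
\[
\mathcal D=\Big\{(c,f_1,\ldots,f_m)~\Big|~c\in\C,\ f_i\in\mathcal R^{\otimes m},\ c-\sum f_i\in\Pi\Psi\Big\}.
\]
Let $\sigma^x$ act on functions by translating all $m$ arguments by $x$. As $\Psi$ is invariant, this makes $\mathcal D$ an $A$-module. Let $D$ be its dual space, with $(\sigma^x\phi)(\delta)=\phi(\sigma^x\delta)$.

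Let $z\in D$ be the functional that returns $c$. It is fixed by the shifts, and it is nonzero because $(1,1,0,\ldots,0)\in\mathcal D$. Let $V$ be spanned by the functionals that return $f_i(u)$, where $1\leqslant i\leqslant m$ and $u_i=0$. Then $V(W)$ is spanned by the functionals that return $f_i(u)$ with $u_i\in W$. All these objects are computable over $\Q$. In particular, $V$ is the annihilator of the tuples in which each $f_i$ vanishes identically on $u_i=0$.

(i) If $\Psi(u)=0$ with $u\in W^m$, then $c=\sum f_i(u)$ on all of $\mathcal D$.

(ii) Each coordinate takes fewer than $q$ values on $W^m$. By interpolation there is a $p\in\Pi$ such that $1-p\Psi$ vanishes on $W^m$. The restriction map $\mathcal R^{\otimes m}\to\C^{W^m}$ is the $m$-th tensor power of the restriction map $\mathcal R\to\C^W$. If $\mathcal R_W$ is the kernel of the latter, the kernel of the former is therefore the sum of the $m$ spaces $\mathcal R\otimes\cdots\otimes\mathcal R_W\otimes\cdots\otimes\mathcal R$. Hence $1-p\Psi=\sum f_i$, where $f_i\in\mathcal R^{\otimes m}$ vanishes whenever $u_i\in W$. The tuple $(1,f_1,\ldots,f_m)$ lies in $\mathcal D$, and it is annihilated by $V(W)$ but not by $z$. \epf

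\noindent Remark 3.1. The subspaces $\sigma^xV$ with the target $z$ form a monotone span program in the sense of Karchmer and Wigderson \cite{kw}. The connection between span programs and Nullstellensatz identities, such as $1=p\Psi+\sum f_i$, goes back to Pudl\'ak and Sgall \cite{psg}. What matters here is that the program is finite dimensional and compatible with shifts.

\medskip
We now stack $q-1$ copies of $D$, so that a zero of $\Psi$ allows each layer to be recovered from the next. Let $E=D^{\otimes(q-1)}$, the tensor power over $\C$, with $\sigma^x$ acting on all factors at once. Put
\[
\zeta=z^{\otimes(q-1)},\qquad V_j=D^{\otimes(j-1)}\otimes V\otimes z^{\otimes(q-1-j)}\quad(1\leqslant j<q),\qquad V_q=E .
\]
The vector $\zeta$ is nonzero and is fixed by all shifts.

\begin{lemma}
(i) If $\Psi$ has a zero in $W^m$, then $V_j+\C\zeta\subset V_{j+1}(W)$ for $1\leqslant j<q$.

\noindent (ii) If $|W|<q$ and $\Psi$ has no zero in $W^m$, then $\zeta\notin V_1(W)+\cdots+V_{q-1}(W)$.
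\end{lemma}

\pf As $\sigma^xD=D$ and $\sigma^xz=z$, we have $V_j(W)=D^{\otimes(j-1)}\otimes V(W)\otimes z^{\otimes(q-1-j)}$ for $j<q$.

(i) The space $D^{\otimes j}\otimes z^{\otimes(q-1-j)}$ contains $V_j$ and $\zeta$. It is contained in $V_{j+1}(W)$, by Lemma 3.1 (i) if $j<q-1$, and because $V_q(W)=E$ if $j=q-1$.

(ii) By Lemma 3.1 (ii) there is a linear form $\delta$ on $D$ that vanishes on $V(W)$ and has $\delta(z)=1$. Then $\delta^{\otimes(q-1)}$ vanishes on $V_j(W)$ for every $j<q$, and takes the value 1 on $\zeta$. \epf

\section{periodic observation}

Assume that $n\geqslant2$. We build a system in which the module $E$ is observed completely on a connected periodic set of points, and only through one of the layers $V_j$ elsewhere. A small set can always be moved off the first set of points, and this gives a lower bound for the laws. A zero of $\Psi$ carries every partial observation, layer by layer, to a complete one, and this gives an upper bound.

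The {\it level} of $x\in\Z^n$ is the $j\in\{1,\ldots,q\}$ that is congruent to $x_1+\cdots+x_n$ modulo $q$. We call $x$ {\it open} if its level is $q$ or if $q$ divides $x_1$, and {\it closed} otherwise. Put $O_x=E$ if $x$ is open, and $O_x=V_j$ if $x$ is closed of level $j$. Then $O_x\supset V_j$ for every $x$ of level $j$, and $O_x$ depends only on the class of $x$ in $G=(\Z/q\Z)^n$.

Let $M=\bigoplus_{a\in G}E$, and write $[a,v]$ for the vector $v$ in the summand indexed by $a$. Make $M$ an $A$-module by
\[
\sigma^x[a,v]=[a-x,\sigma^xv].
\]
Let $O=\bigoplus_a[a,O_a]\subset M$. A rational basis of $O$ identifies $A\otimes_\C O$ with $A^{k_0}$, where $k_0=\dim O$. The multiplication map $\theta:A\otimes O\to M$ is surjective, because $O_0=E$. The vector $Z=\sum_a[a,\zeta]$ is nonzero and is fixed by all shifts. We thus have two submodules of $A^{k_0}$,
\[
P_0=\theta^{-1}(0)\ \subsetneq\ P_1=\theta^{-1}(\C Z).
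\]
The image under $\theta$ of the laws supported in a set $W$ is
\begin{equation}
O(W)=\bigoplus_{c\in G}\Big[c,\ \sum_{x\in W}\sigma^xO_{c+x}\Big].
\end{equation}

\begin{lemma}
If $\Psi$ has no zero, then the support of every law in $P_1\setminus P_0$ has at least $q$ points.
\end{lemma}

\pf Let $W$ be the support of such a law, so that $Z\in O(W)$. Suppose that $|W|<q$. As $n\geqslant2$, the residues of $c_1$ and of $c_1+\cdots+c_n$ can be prescribed independently. For each of them, at most $|W|$ values make a point of $c+W$ open. So there is a $c$ for which all points of $c+W$ are closed. The component of (1) at $c$ then gives $\zeta\in\sum_{j<q}V_j(W)$, contrary to Lemma 3.2 (ii). \epf

\begin{lemma}
Let $b$ be a basis of $\Z^n$ that is congruent to the standard basis modulo $q$. Suppose that $\Psi(u_1,\ldots,u_m)=0$, where every $u_i$ has level 1. Then $P_1$ is generated by laws supported in $W=\Delta_b\cup\{u_1,\ldots,u_m\}$.
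\end{lemma}

\pf If $x$ is closed of level $j$, then every $x+u_i$ has level $j+1$. Hence Lemma 3.2 (i) gives
\begin{equation}
O_x+\C\zeta\ \subset\ \sum_{i=1}^m\sigma^{u_i}O_{x+u_i}\qquad\text{for every closed }x .
\end{equation}
For open $x$ we have $\zeta\in O_x$. As $0\in W$, it follows from (1) and (2) that $Z=\theta(p)$ for some law $p$ supported in $W$. Then $P_1=P_0+\C p$. It remains to prove that $P_0$ equals the submodule $P'$ generated by those of its laws that are supported in $W$. Note that $P'$ contains every law of $P_0$ supported in a translate of $W$.

Grade $A\otimes O$ by $G$, giving $\sigma^x\otimes[a,v]$ the degree $a-x$. The map $\theta$ sends the part of degree $c$ into the summand of $M$ indexed by $c$, so $P_0$ is graded. The shifts permute the degrees transitively, so it suffices to consider laws of degree 0. These are the sums of the elements
\[
\langle x,v\rangle=\sigma^x\otimes[x,\sigma^{-x}v],\qquad x\in\Z^n,\ v\in\sigma^xO_x ,
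\]
and $\theta\langle x,v\rangle=[0,v]$.

Let $x$ be closed. By (2), every $v\in\sigma^xO_x$ is a sum of vectors $v_i\in\sigma^{x+u_i}O_{x+u_i}$. The law
\[
\langle x,v\rangle-\sum_i\langle x+u_i,v_i\rangle
\]
lies in $P_0$ and is supported in $x+W$, so it lies in $P'$. It replaces a term at a closed point by terms of the next level. All points of level $q$ are open. So after at most $q-1$ rounds of replacement, every law of degree 0 is congruent modulo $P'$ to a sum of terms at open points.

If $x,x'$ are open and lie in a common translate of $\Delta_b$, then $\langle x,v\rangle-\langle x',v\rangle\in P'$ for all $v\in E$. We claim that such steps connect all open points. Write $x=\sum t_ib_i$, so that $t_i\equiv x_i$ modulo $q$. The open points are the lattice points of the hyperplanes $\sum t_i=rq$ and $t_1=r'q$, for $r,r'\in\Z$. A hyperplane of the first kind is connected by the steps $b_i-b_j$. One of the second kind is connected by the steps $\pm b_2,\ldots,\pm b_n$. Each hyperplane of the first kind shares a lattice point with each of the second kind. This proves the claim.

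Thus every law of degree 0 is congruent modulo $P'$ to a single term $\langle0,v\rangle$. If the law lies in $P_0$, then $[0,v]=0$, and the law lies in $P'$. \epf

\begin{proposition}
Let $n\geqslant2$. From $q$ and $\Psi$ one can compute a finite dimensional system $P$, with $\bS(P)=\Z^n$, that has the following properties.

\noindent (i) If $\Psi$ has no zero, then every generating set of $P$ contains a law whose support has at least $q$ points.

\noindent (ii) If $b$ and $u_1,\ldots,u_m$ are as in Lemma 4.2, then $P$ is generated by laws supported in $\Delta_b\cup\{u_1,\ldots,u_m\}$.
\end{proposition}

\pf Let $\mathfrak m=(\sigma_1-1,\ldots,\sigma_n-1)$, and put $P=P_1\oplus\mathfrak m\subset A^{k_0+1}$. The quotient by $P$ is $(M/\C Z)\oplus\C$, which is finite dimensional. If $\chi_i$ is the characteristic polynomial of $\sigma_i$ on $M$, then $P_1$ contains the submodule $\sum\chi_i(\sigma_i)A^{k_0}$ of finite codimension. The remaining generators of $P_1$ are found by linear algebra over $\Q$.

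A generating set of $P$ projects to generating sets of $P_1$ and of $\mathfrak m$, and projection does not enlarge supports. So (i) follows from Lemma 4.1. Statement (ii) follows from Lemma 4.2, because the $\sigma^{b_i}-1$ generate $\mathfrak m$.

Finally, if $P$ is extended from $\bS$, then so is $\mathfrak m$. It is then generated by the $\sigma^x-1$ with $x\in\bS$, so $\C=A/\mathfrak m$ is the group algebra of $\Z^n/\bS$. Hence $\bS=\Z^n$. \epf

\section{an equation in the vectors of a basis}

To obtain laws of order 1 from Proposition 4.1, we take the $u_i$ to be vectors of the basis $b$. An invariant function of three vectors in $\Z^3$ depends on six integers. We therefore need an undecidable family of equations in six integer unknowns, with linear exponents, whose solutions can be completed to bases. The ingredients are classical. Lemma 5.1 is a version of Matiyasevich's digit coding, as found in \cite{j,sun}. The series used in Lemma 5.2 to represent a central binomial coefficient was used for this purpose by Jones and Matiyasevich \cite{jm}. We give full proofs because we need this particular form.

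Let $f=\sum_{|\alpha|\leqslant\delta}f_\alpha w^\alpha\in\Z[w_1,\ldots,w_\ell]$, where $\delta,\ell\geqslant1$. Put $l_i=(\delta+1)^{i-1}$ and $L=(\delta+1)^\ell$. The numbers $l(\alpha)=\sum\alpha_il_i$, for $|\alpha|\leqslant\delta$, are distinct and less than $L$. For an indeterminate $B$, let
\[
C(B)=\sum_{|\alpha|\leqslant\delta} f_\alpha\,\alpha!\,(\delta-|\alpha|)!\,B^{L-l(\alpha)} .
\]
By the multinomial theorem,
\[
C(B)\Big(1+\sum_iw_iB^{l_i}\Big)^\delta=\sum_{j=0}^{2L}c_j(w)B^j,\qquad c_L=\delta!\,f,
\]
where the $c_j\in\Z[w]$ have degree at most $\delta$. Choose an integer $\kappa\geqslant\delta+3$ such that $2^{\kappa-\delta-1}$ exceeds the sum of the absolute values of the coefficients of each of $C,c_0,\ldots,c_{2L}$. Put $J=(\delta+1)L+1$, and define exponential polynomials in $(e,x)\in\Z^2$ by
\begin{align*}
B&=2^{\kappa e},\qquad N=B^{L+J+3},\qquad g=x-N^4,\\
F&=C(B)(1+g)^\delta+\frac B2\sum_{j=0}^JB^j,\qquad Y=g+B^LF,\\
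Y'&=\Big(B^L-1-(2^e-1)\sum_iB^{l_i}\Big)+\Big(\frac B2-1\Big)B^{2L},\\
X&=(Y+Y')+N(N-1-Y)+N^2(N-1-Y').
\end{align*}
We call $(e,x)$ {\it admissible} if $e\geqslant1$ and $0\leqslant g<B^L$.

\begin{lemma}
Let $(e,x)$ be admissible. Then $X$ is an integer with $0\leqslant X<N^3$. Moreover, $N^2$ divides $\binom{2X}{X}$ if and only if $g=\sum w_iB^{l_i}$ for integers $0\leqslant w_i<2^e$ with $f(w)=0$.
\end{lemma}

\pf We have $B\geqslant16$ and $|C(B)(1+g)^\delta|\leqslant B^{L+1}B^{\delta L}=B^J$. Hence $0\leqslant F\leqslant2B^{J+1}$. Also $0\leqslant Y'<B^{2L+1}$. So $Y$ and $Y'$ are nonnegative integers with $Y+Y'<N$, and the definition of $X$ displays its three digits in base $N$.

Let $\nu$ denote the sum of the binary digits. By Legendre's formula, the exponent of 2 in $\binom{2X}{X}$ is
\[
\nu(X)=2\log_2N-\big(\nu(Y)+\nu(Y')-\nu(Y+Y')\big).
\]
The term in brackets counts the carries in the binary addition of $Y$ and $Y'$. So $N^2$ divides $\binom{2X}{X}$ exactly when $Y$ and $Y'$ have no binary digit 1 in a common place.

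In the places below $B^L$, this condition says that $g=\sum w_iB^{l_i}$ with $0\leqslant w_i<2^e$. Assume that this holds. Then $|c_j(w)|<2^{\kappa-\delta-1}2^{\delta e}\leqslant B/2$. So for $j\leqslant 2L$, the $j$-th digit of $F$ in base $B$ is $c_j(w)+B/2$, and it lies strictly between 0 and $B$. In the remaining places, the condition says that the $L$-th digit of $F$ is a multiple of $B/2$. This means that $c_L(w)=0$, that is, $f(w)=0$. \epf

We introduce two more unknowns $y,h$, and put
\begin{gather*}
U=2^x,\qquad R=(U-4)2^y,\qquad Q=(U-4)N^4h^2-U2^{2y},\\
T=x^2(x-1)^2\Big((g+1)(B^L-g)R^2-4B^{2L}Q^2\Big).
\end{gather*}
Thus $T$ is a polynomial in $h$ whose coefficients are exponential polynomials in $e,x,y$. Consider the following equations in the six unknowns $e,x,y,h,t,s$:
\begin{equation}
y=xX,\qquad t=T,\qquad 2s=2^t .
\end{equation}

\begin{lemma}
(i) If (3) holds for integers $e,x,y,t,s$ and a real number $h$, then $X$ is an integer. If $h$ is an integer as well, then $f$ has a zero in $\N^\ell$.

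\noindent (ii) If $f$ has a zero in $\N^\ell$ and $q$ is a power of 2, then (3) has an integer solution with $e\equiv1$ and $x\equiv y\equiv t\equiv s\equiv0$ modulo $q$.
\end{lemma}

\pf We begin with an estimate. Suppose that $(e,x)$ is admissible and that $y=xX$. Then
\[
\rho:=\frac{2^y}{\sqrt{1-4/U}}=\sum_{j\geqslant0}\binom{2j}{j}U^{X-j}=I+\epsilon,
\]
where the integer $I$ is the sum of the terms with $j\leqslant X$. As $x\geqslant N^4$, the number $N^2$ divides $U$, and so $I\equiv\binom{2X}{X}$ modulo $N^2$. From $\binom{2j}{j}\leqslant4^j$ and $X<N^3$ we get
\[
0<\epsilon\leqslant2^{2X+3-x}\leqslant 1/N\leqslant B^{-L}/16 .
\]
Furthermore,
\begin{equation}
2^y\leqslant\rho\leqslant2^{y+1},\qquad Q/R=2^{-y}(N^4h^2-\rho^2).
\end{equation}

(i) The last equation of (3) forces $t\geqslant1$. So $T>0$, which implies that $x\neq0,1$ and $-1<g<B^L$. If $e\leqslant0$, then $B$ and $N$ lie in $(0,1]$, and $-1<x<2$, which is impossible. Hence $e\geqslant1$, $g$ is an integer, and $(e,x)$ is admissible. In particular $X$ is an integer.

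Now $(g+1)(B^L-g)\leqslant B^{2L}$, so $T>0$ also gives $|Q/R|<1/2$. By (4), $N^2|h|$ differs from $\rho$ by less than $1/2$, and hence from $I$ by less than 1. If $h$ is an integer, it follows that $I=N^2|h|$. So $N^2$ divides $\binom{2X}{X}$, and $f$ has a zero by Lemma 5.1.

(ii) Let $f(w)=0$. Choose $e\equiv1$ modulo $q$ so large that $2^e$ exceeds $q$ and all the $w_i$. Put $x=N^4+\sum w_iB^{l_i}$ and $y=xX$. Both are multiples of $B$, and hence of $q$. The pair $(e,x)$ is admissible, and $h=I/N^2$ is an integer by Lemma 5.1. By (4),
\[
|Q/R|=2^{-y}\epsilon(\rho+I)\leqslant4\epsilon\leqslant B^{-L}/4 .
\]
The last factor of $T$ is therefore an integer that is at least $3R^2/4$. So $t=T$ is a positive multiple of $x$, and $s=2^{t-1}$ is a multiple of $q$. \epf

\begin{proposition}
Let $n\geqslant3$, and let $q\geqslant2$ be a power of 2. From $f$ and $q$ one can compute an invariant exponential polynomial $\Psi$ on $(\Z^n)^3$ with the following properties. If $f$ has no zero in $\N^\ell$, then $\Psi$ has no zero. If $f$ has a zero in $\N^\ell$, then $\Psi(b_1,b_2,b_3)=0$ for some basis $b$ of $\Z^n$ that is congruent to the standard basis modulo $q$.
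\end{proposition}

\pf Define $\lambda:\Z^n\to\Z^3$ by $\lambda(v)=(v_1,v_2,v_1+v_2+v_3)$. Given $u_1,u_2,u_3\in\Z^n$, define six integers by
\[
\lambda(u_1-u_3)=(y+1,\,t,\,d),\qquad\lambda(u_2-u_3)=(x,\,e,\,c),
\]
and put $s=(y+1)c-xd$ and $h=(d-Xc)/q$. Let $\chi(c,d)$ be 0 if $q$ divides both $c$ and $d$, and 1 otherwise. Then
\[
\Psi=(y-xX)^2+(t-T)^2+(2s-2^t)^2+\chi(c,d)
\]
is an invariant exponential polynomial. At a zero of $\Psi$, the equations (3) hold, and $q$ divides $c$ and $d$. By Lemma 5.2 (i), $X$ is an integer. Hence so is $h$, and $f$ has a zero.

Conversely, suppose that $f$ has a zero. Take the solution given by Lemma 5.2 (ii), and put $c=s+qxh$ and $d=qh+Xc$. These are multiples of $q$. As $y=xX$, they satisfy $(y+1)c-xd=s$ and $(d-Xc)/q=h$. We have
\[
\begin{pmatrix}y+1&x\\ t&e\\ d&c\end{pmatrix}\equiv\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}\pmod q .
\]
The minor of the first two rows is odd, and the minor of the first and third rows is $s$, a power of 2. As these minors are coprime, we can add a third column to get a matrix of determinant 1. The last entry of this column is then congruent to 1 modulo $q$. After subtracting multiples of the first two columns, we may assume that the column is congruent to $(0,0,1)$.

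The map $\lambda$ restricts to an isomorphism on $\Z^3\times0$. Define $b_1,b_2,b_3\in\Z^3\times0$ by requiring that $\lambda(b_1-b_3)$, $\lambda(b_2-b_3)$ and $\lambda(b_3)$ be the three columns. The identity matrix would give the standard vectors here, so $b_1,b_2,b_3$ are congruent to them modulo $q$. Together with the remaining standard vectors, they form the required basis. \epf

\section{the reduced order is uncomputable}

By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{m}, no algorithm decides whether a given $f\in\Z[w_1,\ldots,w_\ell]$, with $\ell$ arbitrary, has a zero in $\N^\ell$. The preceding sections transfer this to the order of a system.

\begin{theorem}
Let $n\geqslant3$. From $f\in\Z[w_1,\ldots,w_\ell]$ and an integer $K\geqslant1$, one can compute a $k$ and a finite dimensional $n$-D system $P\subset A^k$, with rational coefficients and coarsest lattice $\Z^n$, such that

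\noindent (i) if $f$ has a zero in $\N^\ell$, then $\ord^*(P)=1$;

\noindent (ii) if it has none, then every generating set of $P$ contains a law whose support has more than $K$ points.
\end{theorem}

\pf Let $q>K$ be a power of 2. Let $\Psi$ be given by Proposition 5.1, and $P$ by Proposition 4.1. If $f$ has no zero, then neither has $\Psi$, and (ii) is Proposition 4.1 (i).

If $f$ has a zero, let $b$ be the basis given by Proposition 5.1. Its vectors have level 1. So Proposition 4.1 (ii) applies with $u_i=b_i$, $i=1,2,3$, and $P$ is generated by laws supported in $\Delta_b$. The reduced order is not 0, because $\bS(P)\neq0$. \epf

\begin{corollary}
Fix $n\geqslant3$, and consider finite dimensional $n$-D systems with rational coefficients and any number of attributes.

\noindent (i) For every $d\geqslant1$, no algorithm distinguishes the systems with $\ord^*(P)=1$ from those with $\ord^*(P)>d$.

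\noindent (ii) For every function $\phi:\N\to\N$, no algorithm returns, for each $P$, a number between $\ord^*(P)$ and $\phi(\ord^*(P))$.

\noindent (iii) For systems of reduced order 1, the size of the smallest basis $b$ with $\ord_b(P)=1$ is not bounded by any computable function of the length of the input.
\end{corollary}

\pf The set $d\Delta_b$ has $\binom{n+d}{n}$ points, so (i) follows from the theorem with $K=\binom{n+d}{n}$. An algorithm as in (ii) would contradict (i) with $d=\phi(1)$. A bound as in (iii) would leave finitely many bases to be tested by Lemma 2.1, and would contradict (i) with $d=1$. \epf

\noindent Remark 6.1. The systems in the theorem have $\Z^n$ as their only lattice of definition. The corollary therefore also holds if the order is minimised over the bases of all the lattices from which $P$ is extended. It holds as well if order means the largest degree in a single shift, on taking $K=(d+1)^n$.

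\medskip
In Theorem 6.1 the stencil number is at most $n+1$ in the first case, and exceeds $K$ in the second. For the stencil number, two dimensions suffice.

\begin{theorem}
From $f$ and $K$ one can compute a finite dimensional 2-D system $P$, with rational coefficients, such that $\st(P)\leqslant9$ if $f$ has a zero in $\N^\ell$, and $\st(P)>K$ otherwise. Hence, when the number of attributes is unrestricted, the stencil number is uncomputable for every $n\geqslant2$.
\end{theorem}

\pf For $u_1,\ldots,u_7\in\Z^2$, let $e,x,y,h,t,s$ be the first coordinates of $u_1-u_7,\ldots,u_6-u_7$. Apply Proposition 4.1 with $q>K$ and
\[
\Psi=(y-xX)^2+(t-T)^2+(2s-2^t)^2 .
\]
If $f$ has no zero, then $\Psi$ has none by Lemma 5.2 (i), and $\st(P)>K$. Otherwise, let $(v_1,\ldots,v_6)$ be an integer solution of (3). The points $u_i=(v_i,1-v_i)$ and $u_7=(0,1)$ have level 1, and they form a zero of $\Psi$. With $b$ the standard basis, the set $\Delta_b\cup\{u_1,\ldots,u_7\}$ has at most 9 points. \epf

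We turn to scalar systems. Two more dimensions allow us to store all the attributes in one. Let $A'=A[\tau_1^{\pm1},\tau_2^{\pm1}]$ be the ring of difference operators on $\Z^{n+2}$. Put $s=\tau_1-1$, $t=\tau_2-1$ and $\mathfrak h=(s,t)$, so that $A'/\mathfrak h=A$. Given $P\subset A^k$, let $r=k+3$. The quotient $\mathfrak h^r/\mathfrak h^{r+1}$ is the $A$-module of forms of degree $r$ in $s,t$. Define an injective $A$-linear map
\[
\iota:A^k\to\mathfrak h^r/\mathfrak h^{r+1},\qquad\iota(p_1,\ldots,p_k)=(s^4-t^4)\sum_{j=1}^kp_js^{j-1}t^{k-j},
\]
and let the ideal $I_P\subset A'$ be the inverse image of $\iota(P)$ in $\mathfrak h^r$.

\begin{proposition}
Suppose that $n\geqslant 1$ and $\bS(P)=\Z^n$. Then $\bS(I_P)=\Z^{n+2}$. Moreover, $\ord^*(I_P)\leqslant r+1$ if and only if $\ord^*(P)=1$.
\end{proposition}

\pf As $\mathfrak h^{r+1}\subset I_P\subset\mathfrak h^r$, the radical of $I_P$ is $\mathfrak h$. Suppose that $\bS(I_P)$ is a proper sublattice. Then some character $\xi$ of $\Z^{n+2}$ of prime order is trivial on it, and the automorphism $\sigma^x\mapsto\xi(x)\sigma^x$ of $A'$ preserves $I_P$. It preserves $\mathfrak h$, so it fixes $\tau_1$ and $\tau_2$. It therefore restricts to a nontrivial automorphism of $A$ that preserves $P$. By (PS2), $P$ is extended from the kernel of $\xi$ in $\Z^n$, a contradiction.

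If $\ord_b(P)=1$, then $I_P$ is generated by polynomials of degree at most $r+1$ in $\sigma^{b_1},\ldots,\sigma^{b_n},\tau_1,\tau_2$. This proves one implication.

Conversely, suppose that $I_P$ is generated by laws supported in $(r+1)\Delta_a$, for a basis $a$ of $\Z^{n+2}$. Use the $\sigma^{a_i}$ as coordinates to embed the torus with coordinate ring $A'$ in $\C^{n+2}$. Let $H$ be the $n$-dimensional subtorus defined by $\mathfrak h$, and let $\overline H$ be its closure. The generators are polynomials of degree at most $r+1$ that vanish to order at least $r$ at every point of $H$. As $2r>r+1$, they vanish on every line through two points of $H$. All but finitely many points of such a line lie in the torus, and hence in $H$. So the line lies in $\overline H$. By continuity, $\overline H$ contains the line through any two of its points, and it is thus an affine subspace of dimension $n$.

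It follows that the restrictions of $1,\sigma^{a_1},\ldots,\sigma^{a_{n+2}}$ to $H$ span a space of dimension $n+1$. Let $\pi:\Z^{n+2}\to\Z^n$ be the projection. Distinct characters of $H$ are linearly independent, so $\pi(\Delta_a)$ has exactly $n+1$ points. It contains 0 and generates $\Z^n$. Hence $\pi(\Delta_a)=\Delta_b$ for a basis $b$ of $\Z^n$.

Choose $n+1$ points of $\Delta_a$, including 0, that map onto $\Delta_b$. Let $a',a''$ be the other two points, and let $c',c''$ be the chosen points with the same respective images $\alpha,\beta\in\Z^n$. The functions $s'=\sigma^{a'}-\sigma^{c'}$ and $t'=\sigma^{a''}-\sigma^{c''}$ are independent affine functions that vanish on $\overline H$, and so they define it. Each generator of $I_P$ is therefore of the form $\sum_{j=0}^r\ell_j\,s'^{\,j}t'^{\,r-j}$, with affine functions $\ell_j$. The vectors $a'-c'$ and $a''-c''$ are independent and lie in the kernel of $\pi$. Hence $s'\equiv\sigma^\alpha u$ and $t'\equiv\sigma^\beta v$ modulo $\mathfrak h^2$, where $u,v\in\C[s,t]$ are independent linear forms. Thus $\iota(P)$ is generated by elements
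\begin{equation}
\sum_{j=0}^r\bar\ell_j\,\sigma^{r\beta+j(\alpha-\beta)}\,u^jv^{r-j},\qquad\bar\ell_j\in A,\quad\supp(\bar\ell_j)\subset\Delta_b .
\end{equation}

Suppose that $\alpha\neq\beta$. No three points of $\Delta_b$ are collinear, and the difference of any two of them is a primitive vector. So a given monomial $\sigma^x$ occurs in (5) for at most two values of $j$, and these are consecutive. Its coefficient is then a binary form $u^jv^{r-j-1}(\gamma u+\gamma'v)$. If this form is nonzero, it has at most three pairwise nonproportional linear factors. But it is divisible by $s^4-t^4$, which has four. So all the coefficients vanish, and $P=0$, which contradicts $\bS(P)=\Z^n$.

Hence $\alpha=\beta$. By (5), $P$ is generated by laws supported in $r\beta+\Delta_b$, and so $\ord^*(P)=1$. \epf

\begin{theorem}
Fix $n\geqslant5$. No algorithm decides, for a scalar $n$-D system $I$ with rational coefficients and a given integer $d$, whether $\ord^*(I)\leqslant d$.
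\end{theorem}

\pf Apply Proposition 6.1 to the systems given by Theorem 6.1 in dimension $n-2$, with $K=n-1$. \epf

\section{controllable systems}

A system $P\subset A^k$ is controllable exactly when $A^k/P$ is torsion free, and autonomous exactly when $A^k/P$ is torsion; see \cite[Theorems 7.1, 7.2]{ps}, where these results of Wood and his coauthors are recalled. All the systems of Section 6 are autonomous. For controllable systems the search for a basis is finite.

\begin{theorem}
The reduced order of a controllable $n$-D system with rational coefficients, and a basis that attains it, are computable for every $n$.
\end{theorem}

\pf Compute $\bS=\bS(P)$ by Lemma 2.1. We may assume that $\bS\neq0$, so that $P$ has rank $r\geqslant1$. Take $r$ independent generators of $P$, form their exterior product, and divide it by the greatest common divisor of its coordinates. This gives an element $\omega\in\bigwedge^rA^k$, which we shift so that $0\in\supp(\omega)$. As $A$ is a unique factorisation domain, the exterior product of any $r$ independent laws of $P$ equals $a\omega$ for some nonzero $a\in A$.

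For a real linear form $\beta$ on $\Z^n$, let the $\beta$-width of a nonzero element of a free $A$-module be the difference between the largest and the smallest values of $\beta$ on its support. As $A$ is a domain, the $\beta$-width of $a\omega$ is the sum of those of $a$ and $\omega$.

We claim that $\supp(\omega)$ spans $\bS\otimes\Q$. We can choose the $r$ laws in $A_S^k$. So every $\beta$ that vanishes on $\bS$ gives $\omega$ width 0, and $\supp(\omega)\subset\bS\otimes\Q$. On the other hand, since $A^k/P$ is torsion free,
\[
P=\{p\in A^k~|~p\wedge\omega=0\}.
\]
If $\bS'$ is the lattice generated by $\supp(\omega)$, this is the kernel of a matrix with entries in $A_{S'}$. As $A$ is free over $A_{S'}$, the kernel is extended from $\bS'$. Hence $\bS\subset\bS'$, which proves the claim.

Now compute $d=\ord_{b'}(P)$ for any one basis $b'$ of $\bS$. Suppose that $\ord_b(P)\leqslant d$, and let the $\beta_i$ be the coordinate forms of the basis $b$ on $\bS\otimes\Q$. Some nonzero $a\omega$ is supported in $rd\Delta_b$. Extending $\beta_i$ to $\Z^n$ and comparing widths, we get $|\beta_i(x)|\leqslant rd$ for all $x\in\supp(\omega)$. By the claim, only finitely many integral linear forms on $\bS$ satisfy these inequalities, and we can list them. This leaves finitely many bases, and Lemma 2.1 computes the order in each of them. \epf

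\section{Concluding Remarks}

The order reduction of \cite{ps} has two steps: finding the coarsest lattice, and choosing coordinates on it. The first step is always effective. For controllable systems, the second can be carried out optimally as well. For general systems in three or more dimensions it cannot, and by Corollary 6.1 every algorithm for it leaves some systems of reduced order 1 with arbitrarily large order.

For $n=1$ there are at most two bases, so the reduced order is computable. Thus, for an unrestricted number of attributes, $n=2$ is the only dimension that we do not settle. There our construction tests only the vector $b_1-b_2$, which gives two unknowns, whereas Section 5 uses six. For scalar systems, the dimensions $2$, $3$ and $4$ are left open. Theorem 6.3 also concerns only exact computation, and we do not know whether the reduced order of a scalar system can be approximated within a constant factor.

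\end{document}
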